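# A Cube-Root Law for Mobility-Aware Proactive Flow Setup With a Bounded Number of Destinations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Proactive flow setup removes controller latency from handovers, but it fixes routes before the users' moves are known. We determine the cost of this commitment for independently moving users and a bounded number of destinations. Suppose that every link has at least $B$ times the bandwidth of the largest flow, and that every switch has $K$ forwarding rules per $B$ units of throughput. In the worst case over directed networks, the fraction of hits lost against a controller that routes with hindsight is $\Theta(B^{-1/3}+1/K)$. For $D$ destinations, we give a polynomial-time algorithm, based on shared reservations and preassigned priorities, whose loss is at most $8(D/B)^{1/3}+16D/K$ regardless of network size. The $\Omega(B^{-1/3})$ lower bound holds even with unlimited tables and admission decided with hindsight. Thus the square-root law of a single link fails for fixed routes. Finally, if tables are unlimited and switches may redirect arriving flows using local counters, the loss falls to $O(\sqrt{(\log B)/B})$ for every arrival order.**

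***Index Terms*— Software-defined networking, mobile edge computing, unsplittable flow, statistical multiplexing, approximation algorithm.**

## I. Introduction

Latency-sensitive mobile services cannot wait for a controller at every handover. A software-defined edge network can avoid the wait by installing rules in the cells that a user may enter next. A handover is a *hit* if these rules carry the user's flow at its full bandwidth.

Zeng et al. [1] posed the problem of maximizing the hit ratio under limited bandwidth and rule memory (TCAM). For given routes, they obtained an approximation algorithm whose guarantee weakens as the network grows. When routes must also be chosen, they gave a heuristic with a guarantee for trees with one bottleneck. Their formulation reserves separate bandwidth in every cell prepared for a user, although the user enters at most one of them.

Behind this problem lies a more basic question: *how much service must be given up to decide before the users move?* On one link of capacity $B$, statistical multiplexing loses only an $O(B^{-1/2})$ fraction of a load whose mean fits the link. In a network, a flow meets different competitors on each hop, and the standard guarantees deteriorate with path length.

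We answer the question up to constant factors for independent users and a bounded number $D$ of destinations. The main contributions are as follows.

- We give a polynomial-time algorithm that fixes one route per user and cell, shares reservations under preassigned priorities, and violates no capacity. With $K$ rules per $B$ units of throughput, it loses at most $8(D/B)^{1/3}+16D/K$ on every directed network (Theorem 3). To our knowledge, no earlier guarantee for fixed routes tends to the hindsight optimum uniformly over networks.
- We prove that both terms are necessary, already for one destination (Theorems 1 and 2). In particular, no amount of TCAM or computation improves the exponent $1/3$.
- With unlimited tables, we show that local overflow counters restore the exponent $1/2$, up to a logarithmic factor. This holds for adversarial arrival orders, and no admitted flow is rerouted (Theorem 4).

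Section II reviews related work, and Section III gives the motivation. Section IV defines the problem and states its limits. Sections V and VI present the algorithms, Section VII evaluates the bounds, and Section VIII concludes.

## II. Related Work

### A. Routing Known Demands

Dinitz, Garg, and Goemans [2] showed that a single-sink flow can be made unsplittable while adding at most one demand to each link. Our Algorithm 1 is their alternating-cycle method with an added step that regroups demands as they move.

Chen et al. [3] showed that allowing only one next hop per node costs logarithmic congestion. Donovan et al. [4] obtained congestion $1+1/(d-1)$ with $d\ge2$ next hops, for splittable traffic and uniform capacities. Our Theorem 2 is a simple fan-out example of the kind familiar from this literature.

### B. Routing Uncertain Demands

MoRule [5], Mobi-Flow [6], and [1] place rules according to predicted mobility. Chawla and Roughgarden [7] studied a related problem in which a demand's size is revealed only after it is routed. For that problem, Gupta and Karandikar [8] gave a logarithmic approximation in general single-sink networks, assuming only $B\ge1$. The idea of using trees to limit the interaction between random flows appears in their work.

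For paths of at most $H$ links, contention resolution gives a ratio of $1/(1+H)$ for unit demands [9]. Randomized rounding [10] gives $1-O(\sqrt{\log(HB)/B})$. Alon et al. [11] obtained $1-O(\sqrt{(\log k)/k})$ for $k$-fold matroid unions. For unit demands, one sink, and uniform capacity $k$, their scheme keeps the accepted set routable, but it does not commit accepted flows to paths.

Our guarantees are independent of $H$, allow unequal bandwidths, and never change the path of an admitted flow.

## III. Motivation

Consider a cell with six neighbors, each joined to the server by its own link of capacity $B$. Each of $6B$ unit-bandwidth users moves to a uniformly random neighbor. With separate reservations, each neighbor can prepare for $B$ users, which yields $B$ expected hits in total. If every neighbor prepares for all users and lets them share its link, the expected number of hits is at least $6B-3\sqrt B$.

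To share bandwidth in a general network, we group flows into *trunks*. A trunk is a tree directed toward the server, with the same reservation on all of its links. A flow then needs only one event to succeed, however long its path is.

Trunks of mean load $m$ lose about $1/\sqrt m$ to fluctuations. Packing them into links wastes about $m/B$ of the capacity. These costs balance at $m=B^{2/3}$, which suggests a loss of $B^{-1/3}$.

Two difficulties remain. First, small flows must travel before they can form a trunk, and many unfinished trunks might cross the same link. Second, some entirely different scheme might do better. Lemma 2 resolves the first difficulty, and Theorem 1 rules out the second.

## IV. Formulation and Analysis

### A. Network Model

The network is a directed graph $G=(V,E)$. Each link $e$ has available bandwidth $c_e\ge B\ge1$. Each user has a bandwidth in $(0,1]$ and one of at most $D$ destinations. Interchangeable servers count as one destination, since they can be joined to a dummy sink.

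A *candidate flow* $j$ is a pair consisting of a user and a cell. It has the user's bandwidth $b_j$ and a value $\theta_j\ge0$. It *appears* if the user moves to that cell, which happens with known probability $p_j>0$. At most one candidate of each user appears, and users move independently.

With unit values, the expected value of the hits is the total hit ratio of [1], less the constant contributed by users who stay. Adding that constant can only improve our guarantees.

Rule memory is limited in two ways.

- Cell $s$ can *permit* at most $A_s$ candidates, using one access rule for each. Here $A_s$ is an integer.
- Node $v$ can hold $KU_v/B$ forwarding rules, each naming one outgoing link. For a cell, $U_v$ is its total outgoing bandwidth. For any other node, $U_v$ is the smaller of its total incoming and outgoing bandwidth.

Tables are *unlimited* if neither restriction is imposed.

### B. Problem Formulation

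A *fixed plan* chooses the permitted candidates, one path for each, and the rules, all before the users move. It may randomize. After the moves, some permitted flows that appeared are admitted on their paths, within the link capacities. These are the hits.

Our algorithm admits flows by reservations and priorities, which are set in advance and enforced by the link schedulers. Our lower bounds allow any admission rule, including one that sees all moves.

The benchmark $\mathrm{OPT}$ is the best expected value of the following controller. It chooses permits in advance, subject to the limits $A_s$. It then sees all moves and chooses both the admitted flows and their paths, with unlimited forwarding rules. When the limits $A_s$ do not bind, this is an ideal reactive controller with no latency.

The *loss* of a plan is $1-\mathbb E[\text{value of its hits}]/\mathrm{OPT}$.

### C. Problem Analysis

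We use the following linear program (LP):

$$
\begin{aligned}
\max\quad&\textstyle\sum_j\theta_jp_jx_j\\
\text{s.t.}\quad&\textstyle 0\le x_j\le1,\qquad\sum_{j\text{ at }s}x_j\le A_s,\qquad\sum_tf_t(e)\le c_e .
\end{aligned}\tag{1}
$$

Here $f_t$ is a nonnegative flow into destination $t$. Each candidate $j$ destined for $t$ supplies $p_jb_jx_j$ to $f_t$ at its cell.

*Lemma 1:* The optimum of (1) is at least $\mathrm{OPT}$.

*Proof:* Let $x_j$ be the probability that the benchmark admits $j$, given that $j$ appears. Let $f_t$ be its expected traffic to $t$. Permits are independent of moves, so $x_j$ is at most the probability that $j$ is permitted. All constraints follow by taking expectations. □

By canceling cycles, we assume that each $f_t$ has acyclic support.

### D. Problem Limits

*Theorem 1:* Let $r\ge2$ and $\delta\ge r^2$ be integers, and let $B=r\delta$. There is an instance with one cell, one destination, unit bandwidths and values, unlimited tables, and capacities in $[B,2B]$, on which every fixed plan has loss at least $1/(30\sqrt\delta)$. Its paths have $O(r2^r\sqrt\delta)$ links. For $\delta=r^2$, the loss is at least $B^{-1/3}/30$.

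*Proof:* See Appendix A. □

*Theorem 2:* For every $B\ge1$ and integer $K\ge1$, there is an instance with one destination and unit values on which every fixed plan has loss at least $1/(4K)$.

*Proof:* A cell $s_0$ has a link to a switch $v$, which has links to cells $s_1,\dots,s_{2K}$. Each of these cells has a link to the destination. All capacities are $B$.

All users appear with certainty and have a common bandwidth, at most $1$, that divides $B/(2K)$. The demand is $B$ at $s_0$ and $B-B/(2K)$ at each other cell. The benchmark serves the entire demand $2KB$.

Since $U_v=B$, a plan uses at most $K$ links out of $v$. Hence $K$ of the final links each waste at least $B/(2K)$, and demand $B/2$ is lost. □

## V. Algorithm Design for Fixed Routing

### A. Algorithm Design

*1) Bundling:* Fix a destination $t$. Give each of its candidates a weight $a_j\in(0,1]$, and let $g_0$ be an acyclic flow that carries these weights to $t$.

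We move *bundles* of weight toward $t$. Each bundle is *live* or *sealed*. Initially, every candidate is a live bundle at its cell. A *repacking rule* regroups the live bundles at a node, in polynomial time, so that their total weight is preserved and at most one live bundle remains. It does not touch sealed bundles.

The algorithm maintains a flow $g$ and deletes a link as soon as $g(e)=0$. The terms in-link and out-link refer to the remaining links. *Moving* a bundle of weight $w$ over $e$ places it at the head of $e$ and lowers $g(e)$ by $w$.

**Algorithm 1: Bundling**

Start with $g=g_0$ and no node visited. While links remain, execute the first applicable step.

1. *Visit.* Take an unvisited node $v\ne t$ that has no in-link, or has exactly one in-link and that link has a visited tail. Mark $v$ visited and repack its bundles. While some bundle at $v$ has weight at most $g(e)$ for an out-link $e$, move it over $e$. Call the bundles left at $v$ its *residents*, for as long as they stay there.
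2. *Move.* Take a bundle at a visited node whose weight equals $g(e)$ for an out-link $e$, and move it over $e$.
3. *Push.* Find a cycle, ignoring link directions, in which every link traversed forward has a visited tail. Raise $g$ on the forward links and lower it on the backward links at the same rate. Stop when a link is deleted or some $g(e)$ reaches the weight of a resident at the tail of $e$.

*2) Trunk Setup:* Define

$$
h_0=\max\Big\{\tfrac12(B/D)^{1/3},\sqrt{2B/K}\Big\},\quad h=\lceil h_0\rceil,\quad m=h^2,\quad\gamma=1-\frac2h-\frac{5Dm}B .
$$

**Algorithm 2: Proactive Trunk Setup**

1. Solve (1), discard candidates with $x_j=0$, and set $a_j=\gamma p_jb_jx_j$.
2. For each destination $t$, split every node $v\ne t$ into a link $(v^-,v^+)$, with its supply at $v^-$. Run Algorithm 1 on $\gamma f_t$ with the following repacking rule: while two live bundles are present, merge them, and seal the result if its weight is at least $m$.
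3. Make each bundle that reaches $t$ a trunk $T$, with weight $w_T$. The links crossed by it and its constituents connect all of its cells to $t$. Choose a tree directed toward $t$ within these links that also connects them.
4. Give each trunk a label, one forwarding rule at each non-root node of its tree, and a reservation of $w_T+h+1$ on each link of the tree.
5. Independently in each cell, choose permits by dependent rounding with marginals $\gamma x_j$. Give each candidate an independent uniform rank in $[0,1]$. Its access rule writes its trunk label and its rank.

On each link, the flows of a trunk are served in increasing order of rank, within the trunk's reservation. If handovers occur in uniformly random order, first-come, first-served admission can replace the ranks.

Step 5 uses the following result [12]. Given $y\in[0,1]^n$, one can sample in polynomial time a set of size at most $\lceil\sum_jy_j\rceil$ that contains each $j$ with probability $y_j$, and contains each set $J$ with probability at most $\prod_{j\in J}y_j$.

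### B. Algorithm Analysis

*Lemma 2:* Algorithm 1 delivers all bundles to $t$ in polynomial time. The bundles that cross a link $e$ consist of sealed bundles of total weight at most $g_0(e)$ and at most two further bundles.

*Proof:* Every step preserves the following invariants.

(a) At each $v\ne t$, outflow minus inflow equals the total weight of the bundles at $v$. As $g$ stays acyclic, every remaining link lies on a path to $t$.

(b) A visited node has at most one in-link, and that link has a visited tail.

(c) Every resident of $v$ has weight at least $g(e)$ for every out-link $e$ of $v$.

By (b), Step 1 never moves a bundle into a visited node. Step 2 deletes the link that it uses. Thus a node receives at most one bundle after its visit.

Suppose that links remain and that Steps 1 and 2 do not apply. We show that the cycle in Step 3 exists.

First, let $v$ have an out-link but no in-link. Then $v$ is visited, and we claim that it has a second out-link. Otherwise, by (a), the flow on its only out-link equals the total weight at $v$. If $v$ has a resident, then by (c) it is the only bundle there. If $v$ has no resident, it holds only the bundle that arrived after the visit. In both cases Step 2 applies, a contradiction.

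Second, let an unvisited node $v$ have an in-link with a visited tail. We claim that it has a second in-link. For $v\ne t$, this holds because Step 1 does not apply. If $t$ had only that in-link, then by (a) and (b) the remaining links would form a single path. The first node of this path would contradict the previous paragraph.

Now walk backward from $t$ until reaching a node without in-links. Leave it by a different out-link, and walk forward to the first unvisited node. Leave that node backward by a different in-link, and repeat. The walk never uses a link twice in succession, and every forward link has a visited tail. Its first repeated node closes the required cycle.

This cycle has a backward link because $g$ is acyclic, so the push stops. It then either deletes a link or enables Step 2, which deletes one. Hence there are at most $|V|+2|E|$ steps, and they only add, subtract, and compare numbers. At the end, (a) shows that all bundles are at $t$.

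Finally, consider a link $e$. Before its tail is visited, nothing crosses $e$ and $g(e)$ does not increase. During the visit, bundles of total weight at most $g_0(e)$ cross it, and at most one of them is live. After the visit, at most one more bundle crosses it. □

*Theorem 3:* For independent users and at most $D$ destinations, Algorithm 2 computes in polynomial time a fixed plan that respects all bandwidth and table limits and has loss at most

$$
\varepsilon_0=8(D/B)^{1/3}+16D/K,
$$

provided $\varepsilon_0<1$. Moreover, every candidate $j$ is a hit with probability at least $(1-\varepsilon_0)p_jx_j$.

*Proof:* Since $\varepsilon_0<1$, we have $h_0>4$ and $K>16D$. Thus $h\le5h_0/4$, and

$$
1-\gamma+\frac1h\le\frac3{h_0}+\frac{8Dh_0^2}B\le\varepsilon_0 .\tag{2}
$$

In particular, $\gamma>0$.

*Bandwidth.* Every trunk has weight less than $2m$. Every sealed bundle is a trunk of weight at least $m$. By Lemma 2, the total reservation on $e$ is at most

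$$
\Big(1+\frac{h+1}m\Big)\gamma c_e+2D(2m+h+1)\le\Big(\gamma+\frac2h\Big)c_e+5Dm\le c_e .
$$

*Tables.* A node $v$ that forwards traffic has $U_v\ge B$, and the total LP flow leaving it is at most $U_v$. By Lemma 2 applied to $(v^-,v^+)$, its number of forwarding rules is at most

$$
\frac{U_v}m+2D\le\frac{U_v}B\Big(\frac Bm+2D\Big)\le\frac{KU_v}B .
$$

Dependent rounding permits at most $A_s$ candidates in cell $s$.

*Hits.* Call a candidate *active* if it is permitted and appears. Candidate $j$ is active with probability $\pi_j=\gamma p_jx_j$. All members of a set $J$ are active with probability at most $\prod_{k\in J}\pi_k$.

Let $j$ belong to a trunk of weight $w$. Condition on $j$ being active with rank $\tau$. Let $S$ be the total bandwidth of the active members of the trunk with smaller rank. If $S\le w+h$, then $j$ is served on every link of its path.

For $\lambda\ge0$, write $\exp(\lambda S)$ as a polynomial with nonnegative coefficients in the indicators of these members. Applying the product bound to each set $J\cup\{j\}$ gives

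$$
\mathbb E\exp(\lambda S)\le\prod_{k\ne j}\big(1+\tau\pi_k(\exp(\lambda b_k)-1)\big)\le\exp\big(\tau w(\exp\lambda-1)\big),
$$

where $k$ ranges over the trunk. Put $z=(1-\tau)w+h$. The Bernstein tail bound for this moment generating function, followed by $\exp(-y)\le3/(8y)$, yields

$$
\Pr[S>w+h]\le\exp\Big(-\frac{z^2}{2w+2z/3}\Big)\le\frac34\Big(\frac w{z^2}+\frac1{3h}\Big).
$$

Since $\int_0^1wz^{-2}\,d\tau\le1/h$, an active candidate fails with probability at most $1/h$. Thus $j$ is a hit with probability at least $\gamma(1-1/h)p_jx_j$. Inequality (2) and Lemma 1 complete the proof. □

## VI. Algorithm Design for Overflow Routing

An *overflow plan* also installs its paths and reservations in advance. However, a node may choose between two continuations for an arriving flow by comparing a local counter with a threshold. The flow then keeps its path. Tables are unlimited in this section.

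### A. Algorithm Design

The idea is to fill small trunks completely and pass their fluctuations to a common remainder. Define

$$
M=B/D,\quad m=\big\lceil32\sqrt{M\ln M}\big\rceil,\quad\eta=\frac m{8M},\quad\gamma=1-\frac1m-\frac{10m}M .
$$

Each live bundle now records a *pool* of candidates, initially just its own candidate. The *mass* $\nu$ of a pool is the sum of the weights $a_j$ of its members.

**Algorithm 3: Proactive Overflow Setup**

1. Solve (1), discard candidates with $x_j=0$, and set $a_j=\gamma p_jb_jx_j$.
2. Run Algorithm 1 on each $\gamma f_t$ with the following repacking rule. While two live bundles are present, merge them and unite their pools. If the new pool has mass at least $M$, seal the bundle. Otherwise, while its weight is at least $2m$, split off a sealed *piece* of weight $m$. The remainder stays live and keeps the whole pool.
3. On every link that a bundle crosses, reserve $3m$ for it if it is live, and its weight plus $1$ if it is sealed.
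4. Permit each candidate independently with probability $(1-\eta)\gamma x_j$.

An active flow starts in its own bundle and follows it through the merges. At a split, it enters the piece if the bandwidth sent into that piece so far is less than $m$. Otherwise it stays in the remainder. The flow is admitted if it fits its bundle's reservation on every link.

### B. Algorithm Analysis

*Theorem 4:* Suppose that users are independent, tables are unlimited, and $M=B/D$ exceeds a sufficiently large absolute constant. Algorithm 3 runs in polynomial time and respects all link capacities. Every candidate $j$ is a hit with probability at least

$$
\big(1-O(\sqrt{(\ln M)/M})\big)p_jx_j,
$$

even if the arrival order is chosen with knowledge of all moves and permits. Hence the loss is $O(\sqrt{(\ln M)/M})$.

*Proof:* For large $M$, we have $\gamma>0$ and $m\le M\le m^2/2$. There are at most as many splits as candidates, so the running time is polynomial.

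*Bandwidth.* A live bundle with pool mass $\nu$ and $n$ splits in its history has weight $w=\nu-nm$. If $n\ge1$, then $w\ge m$. Outside the repacking step, it satisfies $w<2m$ and $\nu<M$. Therefore every sealed bundle has weight in $[m,4m)$. By Lemma 2, the reservation on $e$ is at most $(1+1/m)\gamma c_e+10Dm\le c_e$.

*A good event.* The maximal pools partition the candidates and share no bundles. Fix a maximal pool $\Pi$. Its mass is less than $2M$. By concatenating at each merge, order $\Pi$ so that every pool merged into it is an interval.

Call $\Pi$ *good* if the active bandwidth of every prefix is within $m/8$ of its mean. In that case, any of these pools with mass $\nu$ and active bandwidth $N$ satisfies

$$
|N-\nu|\le m/4+\eta\nu\le m/2 .\tag{3}
$$

If $\Pi$ itself has mass $\nu\ge M$, it also satisfies $N\le(1-\eta)\nu+m/8\le\nu$.

*All active flows of a good pool are admitted.* Let $Z$ be the total bandwidth directed into a live bundle whose pool has active bandwidth $N$ and whose history has $n$ splits. We claim that

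$$
N-n(m+1)\le Z\le N-nm .\tag{4}
$$

This holds initially and is preserved by merges. Just before a split, $w\ge2m$ and $n\le M/m\le m/2$. Thus (3) and (4) give $Z\ge w-m/2-n\ge m$. Whatever the arrival order, the piece then receives bandwidth in $[m,m+1)$, which preserves (4).

By (4), $Z\le w+N-\nu$. So a live bundle carries at most $3m$ on any link. A bundle sealed because of its pool mass carries at most its weight, and a piece carries less than $m+1$. All these loads fit their reservations.

*Probability of the good event.* Condition on some $j\in\Pi$ being active. The active bandwidth of a prefix is still a sum of independent $[0,1]$ variables, one per user, and its mean changes by at most $1$.

Choose at most $2M+2$ checkpoint prefixes, including the empty prefix and $\Pi$, whose consecutive unconditional means differ by at most $2$. By monotonicity, $\Pi$ is good if every checkpoint is within $z=m/8-3$ of its conditional mean. By Bernstein's inequality, this fails with probability at most

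$$
2(2M+2)\exp\Big(-\frac{z^2}{4M+2+2z/3}\Big)\le\frac1M
$$

for large $M$. Hence $j$ is a hit with probability at least $(1-\eta)\gamma(1-1/M)p_jx_j$. Lemma 1 gives the bound on the loss. □

The proof applies to every feasible solution of (1). For fixed $D$, the order of this per-flow guarantee is optimal against such an adversary. Dinev and Weinberg [13] proved that a per-flow loss of $\Omega(\sqrt{(\log B)/B})$ is necessary even on one link.

## VII. Evaluation

Our evaluation is analytical and compares the upper and lower bounds.

*Corollary 1 (Cube-root law):* Fix $D$. For $B\ge1$ and $K\in\{1,2,\dots,\infty\}$, the worst-case loss of the best fixed plan, over instances with independent users, is $\Theta(B^{-1/3}+1/K)$.

*Proof:* The upper bound is Theorem 3, or is trivial if $\varepsilon_0\ge1$. For the lower bound, use Theorem 2, and Theorem 1 with $r=\max\{2,\lceil B^{1/3}\rceil\}$ and $\delta=r^2$. □

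We can also determine the path length at which the cube root takes over.

*Corollary 2:* Consider independent users, one destination, unlimited tables, and networks whose paths have at most $H$ links. For sufficiently large $B$ and $H\ge B$, the worst-case loss of the best fixed plan is

$$
\Theta\Big(\min\big\{B^{-1/3},\sqrt{(\log H)/B}\big\}\Big).
$$

*Proof:* The second upper bound is standard randomized rounding [10]. Permit each $j$ independently with probability $(1-\varepsilon)x_j$, on a random path from a decomposition of the LP flow. For $\varepsilon\ge2/B$, other users leave less than one unit on a given link with probability $\exp(-\Omega(\varepsilon^2B))$. Take $\varepsilon$ to be a large constant times $\sqrt{(\log H)/B}$, and apply a union bound along the path.

For the lower bound, use Theorem 1 with $r=\lfloor\min\{B^{1/3},\frac14\log_2H\}\rfloor$ and $\delta=\lceil B/r\rceil$. Its paths have $O(H^{3/4}\log H)$ links, which is at most $H$ for large $B$. □

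Thus the exponentially long paths in the cube-root instance are unavoidable. These are worst-case statements, and the constants are not optimized. In particular, Theorem 3 gives no guarantee when $B/D\le512$.

## VIII. Conclusion

For independent users and a bounded number of destinations, fixing routes before the users move costs $\Theta(B^{-1/3}+1/K)$ in the worst case. Shared trunks attain this bound on every network. On the order of $B^{1/3}$ rules per $B$ units of throughput are necessary and sufficient to reach the best worst-case order of loss. With unlimited tables, local counters reduce the loss to $O(\sqrt{(\log B)/B})$. The optimal dependence on $D$ and the effect of correlated mobility remain open.

## Appendix A: Proof of Theorem 1

The network forces an efficient plan to cut its traffic into small groups and to keep combining them in new ways. We then bound the loss by weighting each combination according to the signs of its groups' fluctuations.

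*1) The gadget.* A gadget has inputs $I_1,\dots,I_r$, outputs $O_1,\dots,O_r$, and three kinds of links.

- *Lane* $a$ is a path $I_a=v_{a,0}\to v_{a,1}\to\dots\to v_{a,r}\to O_a$. For $0\le i\le r$, the lane link $\ell_{a,i}$ leaving $v_{a,i}$ has capacity $2B-i\delta$.
- For $1\le a,i\le r$, a *drain* $q_{a,i}$ of capacity $B$ goes from $v_{a,i}$ to a node $C_i$.
- For $1\le i\le r$, a *collector* of capacity $B$ goes from $C_i$ to $O_i$.

Sending $\delta$ on every drain saturates all lanes and collectors, with $2B$ entering each input and leaving each output.

*2) The instance.* Let $L=\lceil2^{r+3}\sqrt\delta\rceil$. Create ports $(k,\omega)$ for $0\le k\le L$ and $\omega\in\{1,\dots,r\}^L$.

For $1\le k\le L$, stage $k$ has one gadget for each setting of the coordinates other than $k$. Its input $I_a$ and output $O_a$ are the ports $(k-1,\omega)$ and $(k,\omega)$ with that setting and with $\omega_k=a$. Links of capacity $2B$ join the cell to every $(0,\omega)$, and every $(L,\omega)$ to the destination.

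Paths have at most $L(r+2)+2$ links. The maximum flow is $F=2Br^L$, and it can be taken integral.

There are $2F$ unit users, each moving to the cell with probability $1/2$. If $N$ of them appear, the benchmark serves $\min\{N,F\}$. Hence

$$
F-\sqrt F\le\mathrm{OPT}\le F .\tag{5}
$$

Fix a plan and any admission rule. By conditioning on the plan's advance random choices, we may assume that its permits and paths are deterministic. Write its expected number of hits as $(1-\varepsilon)F$. Then $\varepsilon\ge0$, and in expectation $\varepsilon F$ users appear without being admitted.

Let $\mu(e)$ be the expected admitted load on $e$, and let $\sigma(e)=c_e-\mu(e)\ge0$.

*3) Traffic is spread over the drains.* Fix a stage and an index $0\le i\le r$. Over all gadgets of the stage, take the lane links $\ell_{a,i}$ and the collectors numbered at most $i$. Every path uses exactly one of these links, and their total capacity is $F$. Their slacks $\sigma$ therefore sum to $\varepsilon F$.

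For $i\ge1$, flow conservation gives

$$
\mu(q_{a,i})=\mu(\ell_{a,i-1})-\mu(\ell_{a,i})\ge\delta-\sigma(\ell_{a,i-1}).
$$

The stage has $F/(2\delta)$ drains, and $\sqrt y\ge\min\{y,\delta\}/\sqrt\delta$ for $y\ge0$. Summing over its drains yields

$$
\sum_q\sqrt{\mu(q)}\ge\frac{F(1/2-r\varepsilon)}{\sqrt\delta}.\tag{6}
$$

*4) A weighted overload.* Let $n_q$ be the number of users whose paths contain drain $q$. Let $N_q$ be the number of them who appear, and put $X_q=N_q-n_q/2$. The variable $X_q$ is symmetric, and $n_q/2\ge\mu(q)$.

A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$ [14]. Hence

$$
\mathbb E|X_q|\ge\tfrac12\sqrt{\mu(q)} .\tag{7}
$$

For a collector $e$, let $Q(e)$ be the set of its $r$ drains. With $\operatorname{sgn}0=0$, define

$$
N_e=\sum_{q\in Q(e)}N_q,\qquad Y_e=\prod_{q\in Q(e)}(1+\operatorname{sgn}X_q),\qquad\Phi=\sum_eY_e(N_e-B).
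$$

The last sum runs over the collectors of all stages.

The drains in $Q(e)$ carry disjoint sets of users, so their variables $X_q$ are independent. Thus $\mathbb EY_e=1$ and $\mathbb E[Y_eX_q]=\mathbb E|X_q|$ for $q\in Q(e)$. Since $\mathbb EN_e\ge\mu(e)$,

$$
\mathbb E[Y_e(N_e-B)]\ge\sum_{q\in Q(e)}\mathbb E|X_q|-\sigma(e).
$$

The collector slacks of each stage sum to at most $\varepsilon F$. Using (6), (7), and $r\le\sqrt\delta$, we obtain

$$
\mathbb E\Phi\ge LF\Big(\frac1{4\sqrt\delta}-\frac{3\varepsilon}2\Big).\tag{8}
$$

*5) One rejection removes little weighted overload.* Let $R$ be the set of permitted users who appear and are not admitted. Let $P_u$ be the set of collectors on the path of user $u$. At least $N_e-B$ users of collector $e$ lie in $R$, and $Y_e\ge0$. Therefore

$$
\Phi\le\sum_{u\in R}\sum_{e\in P_u}Y_e\le2\sum_{u\in R}W_u,\qquad W_u=\sum_{e\in P_u}Y_{u,e}.\tag{9}
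$$

Here $Y_{u,e}$ is the product defining $Y_e$, with the factor of $u$'s own drain omitted.

We claim that, for fixed $u$, the variables $Y_{u,e}$ are mutually independent. Let $e,e'\in P_u$ lie in stages $k<k'$, and suppose that another user $u'$ uses both. Then $u$ and $u'$ leave stage $k$ at the same port. Coordinate $k'$ does not change before stage $k'$, so they enter that stage in lanes with the same index. As both use $e'$, they reach it through the same drain.

Hence $Y_{u,e'}$ does not depend on any user of $e$. The variables $Y_{u,e}$ therefore depend on pairwise disjoint sets of users, which proves the claim.

Each $Y_{u,e}$ has mean $1$ and lies in $[0,2^{r-1}]$, and $|P_u|\le L$. Thus $\mathbb EW_u\le L$ and $\operatorname{Var}W_u\le2^{r-1}L$. The inequality $(y-L)^+\le y^2/(4L)$, applied to $y=W_u-\mathbb EW_u$, gives

$$
\mathbb E(W_u-2L)^+\le2^{r-3}.
$$

In (9), bound $W_u$ by $2L+(W_u-2L)^+$, and sum the second term over all permitted users, of whom there are at most $2F$. This is valid however $R$ depends on the moves. Since $\mathbb E|R|\le\varepsilon F$,

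$$
\mathbb E\Phi\le4L\varepsilon F+2^{r-1}F\le LF\Big(4\varepsilon+\frac1{16\sqrt\delta}\Big).\tag{10}
$$

Comparing (8) and (10) gives $\varepsilon\ge3/(88\sqrt\delta)$. Finally, $L\ge64$ implies $F\ge2^{64}\delta$. By (5), the loss is at least $\varepsilon-F^{-1/2}\ge1/(30\sqrt\delta)$. ■

## References

[1] Y. Zeng, B. Ye, B. Tang, S. Lu, F. Xu, S. Guo, and Z. Qu, "Mobility-aware proactive flow setup in software-defined mobile edge networks," *IEEE Trans. Commun.*, 2023, doi: 10.1109/TCOMM.2023.3238396.

[2] Y. Dinitz, N. Garg, and M. X. Goemans, "On the single-source unsplittable flow problem," *Combinatorica*, vol. 19, no. 1, pp. 17–41, 1999.

[3] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, no. 4, 2007.

[4] P. Donovan, F. B. Shepherd, A. Vetta, and G. Wilfong, "Degree-constrained network flows," in *Proc. ACM STOC*, 2007.

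[5] H. Li, P. Li, and S. Guo, "MoRule: Optimized rule placement for mobile users in SDN-enabled access networks," in *Proc. IEEE GLOBECOM*, 2014, pp. 4953–4958.

[6] S. Bera, S. Misra, and M. S. Obaidat, "Mobi-Flow: Mobility-aware adaptive flow-rule placement in software-defined access network," *IEEE Trans. Mobile Comput.*, vol. 18, no. 8, pp. 1831–1842, 2019.

[7] S. Chawla and T. Roughgarden, "Single-source stochastic routing," in *Proc. APPROX*, 2006.

[8] A. Gupta and A. Karandikar, "Stochastic unsplittable flows," in *Proc. APPROX/RANDOM*, 2017, pp. 7:1–7:19.

[9] W. Ma, C. MacRury, and J. Zhang, "Online contention resolution schemes for network revenue management and combinatorial auctions," arXiv:2403.05378.

[10] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

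[11] N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg, and Q. Zhang, "A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions," arXiv:2411.11741.

[12] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, no. 3, pp. 324–360, 2006.

[13] A. Dinev and S. M. Weinberg, "Simple and optimal online contention resolution schemes for $k$-uniform matroids," arXiv:2309.10078.

[14] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, no. 2, pp. 197–208, 1976.
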